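# ON THE SHARED OBSERVATION IN BLUM'S STOCHASTIC APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Blum's method for locating the maximum of a regression function in $k$ variables subtracts the same observation from $k$ others. We ask whether this sharing matters. We take independent, identically distributed errors of finite positive variance, steps $an^{-\alpha}$ and widths $cn^{-\gamma}$, where $\gamma+\frac12<\alpha\le1$ and $\alpha<3\gamma$.

For every $k\ge2$ there is a smooth function with bounded gradient on which the method, suitably started, runs downhill to infinity with positive probability. This function meets all of Blum's hypotheses except the bound on second derivatives. If the mean of the $k+1$ observations is subtracted instead, the method converges a.s. (almost surely) for every Lipschitz function satisfying Blum's condition on values and slopes. More generally, a fixed linear design with symmetric positive definite gain has this property if and only if the covariance of its step is proportional to the gain.

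**2. Introduction.** Let $E_k$ be Euclidean space with orthonormal basis $u_1,\dots,u_k$. Suppose that at each $x\in E_k$ one can observe a random variable $Y_x$ with expectation $M(x)$. Extending the method of Kiefer and Wolfowitz [2], Blum [1] moves the $i$th coordinate of $X_n$ by

$$\frac{a_n}{c_n}\,(Y_{X_n+c_nu_i}-Y_{X_n}),\tag{2.1}$$

one observation $Y_{X_n}$ serving for all $i$. His Theorem 3 gives a.s. convergence to the maximum when $M$ has bounded second derivatives and satisfies condition (S) below. The shared observation makes the coordinates of the step correlated, but the correlation plays no part in his proof. This suggests two problems.

(A) Does the sharing affect convergence when the bound on second derivatives is replaced by a Lipschitz condition on $M$?

(B) Which linear combinations of a fixed pattern of observations give convergence for all such $M$?

A *design* consists of points $z_0,\dots,z_p$ and weight vectors $w_0,\dots,w_p$ in $E_k$. It defines, from a given $X_1$, the scheme

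$$X_{n+1}=X_n+\frac{a_n}{c_n}\sum_{j=0}^p w_j\,Y_{X_n+c_nz_j}.\tag{2.2}$$

The following conditions are assumed throughout.

$A_1$: Each observation is $Y_x=M(x)+e$. The errors are independent copies of one random variable with mean zero and variance $\sigma^2$, where $0<\sigma^2<\infty$.

$A_2$: $a_n=an^{-\alpha}$ and $c_n=cn^{-\gamma}$, where $a,c>0$, $\gamma+\frac12<\alpha\le1$ and $\alpha<3\gamma$.

$A_3$: $\sum w_j=0$, and the *gain* $\Gamma=\sum w_jz_j'$ is symmetric and positive definite.

The sequences in $A_2$ satisfy all four of Blum's conditions; an example is $a_n=1/n$, $c_n=n^{-2/5}$. By $A_3$ the $w_j$ span $E_k$, so $Q=\sum w_jw_j'$ is positive definite. The step has conditional covariance $(\sigma a_n/c_n)^2Q$. We call the design *isothermal* if $Q$ is a scalar multiple of $\Gamma$. This is the Einstein relation between diffusion and mobility.

Define the slope of $M$ by

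$$|D|(x)=\limsup_{y\to x}\frac{[M(y)-M(x)]^+}{\|y-x\|}.$$

It equals $\|\nabla M(x)\|$ wherever $M$ is differentiable. Blum's hypothesis (iii) then reads as follows.

(S) $M(0)=0$, and for each $\epsilon>0$ there is $\rho(\epsilon)>0$ such that $M(x)\le-\rho(\epsilon)$ and $|D|(x)\ge\rho(\epsilon)$ whenever $\|x\|\ge\epsilon$.

Theorems 1 and 3 show that, under $A_1$–$A_3$, *the scheme converges a.s. to zero from every starting point, for every Lipschitz $M$ satisfying* (S), *if and only if the design is isothermal.* For $k\ge2$ Blum's design is not isothermal. Theorem 2 describes the limit points of bounded paths of isothermal schemes when (S) is dropped. We make no claim for other sequences or for error distributions depending on $x$. In particular, Theorem 1 does not contain Blum's theorem.

The usual treatment of general nonsmooth functions randomizes the points of observation, so that the mean step is the gradient of a smoothed function [3], [4], [5]. It yields stationarity in a convexified sense. Subgradient methods reach Clarke critical points of definable functions [6], but can fail for general Lipschitz functions [7].

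The closest result we know is that of Li and Hu [8]. For a definable function, they show that subgradient descent with Gaussian noise a.s. does not converge to a prescribed point at which the limiting subdifferential omits zero. They use rescaled functions that inherit a lower bound on the slope, as we do. Our recursion is different, and our results need neither definability nor a density for the errors.

Lemma 2 is related to the use of Cheeger constants for Langevin dynamics in [9]. The example in Section 6 is a Brownian motor [10]. Drift induced by noise along a manifold of optima is analyzed in [11] and [12]. Subtracting an average response is a familiar way to reduce variance [13]; here it decides whether the scheme converges.

**3. A theorem on convergence to a diffusion.** In this section the design is arbitrary and $M$ has Lipschitz constant $L$. The letter $C$ denotes constants that do not depend on $n$ or on the starting point. Put

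$$t_n=a_1+\dots+a_{n-1},\qquad \tau_n=a_n/c_n^2 .$$

By $A_2$ we have $t_n\to\infty$, $\tau_n\to0$, $c_n/\tau_n\to0$, $nc_n^2\to\infty$ and $\sum a_n^2/c_n^2<\infty$. The conditional mean of the $n$th step has norm at most $Ca_n$, and the error terms form an a.s. convergent series. Hence a.s., as $n\to\infty$,

$$\|X_m-X_n\|\le C(t_m-t_n)+o(1)\quad\text{uniformly in }m\ge n.\tag{3.1}$$

Fix $S>0$, and let $h=c_n^2$ and $N=N(n)=\lceil S/h\rceil$. Since $N/n\to0$, the ratios $a_{n+i}/a_n$ and $c_{n+i}/c_n$ tend to 1 uniformly in $i\le N$. Given $X_n=x^n$, set

$$g_n(y)=\frac{M(x^n+\tau_ny)-M(x^n)}{\tau_n},\qquad Z_i=\frac{X_{n+i}-x^n}{\tau_n}.$$

Then (2.2) becomes

$$Z_{i+1}=Z_i+h_ib_i(Z_i)+q_i\sum_jw_je_{ij},\qquad b_i(y)=\delta_i^{-1}\sum_jw_j\,g_n(y+\delta_iz_j),\tag{3.2}$$

where $h_i=a_{n+i}/\tau_n\sim h$, $q_i=a_{n+i}/(c_{n+i}\tau_n)\sim h^{1/2}$, and $\delta_i=c_{n+i}/\tau_n\to0$. The $b_i$ are uniformly bounded, so $E\|Z_N\|^2\le C$.

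For a Lipschitz function $g$, let $\xi^g$ solve

$$d\xi=\Gamma\nabla g(\xi)\,dt+\sigma Q^{1/2}dW,\qquad \xi_0=0,\tag{3.3}$$

where $W$ is standard Brownian motion. By Girsanov's theorem, an equation of this form with bounded measurable drift has a weak solution, unique in law [14, Section 5.3].

The errors may be lattice valued, so we need a smoothing estimate that does not require a density. Norms of functions are supremum norms unless marked otherwise.

LEMMA 1. *Let $\psi$ be bounded, with Fourier transform supported in the ball of radius $\Omega$. Let $m\ge0$ and $\frac12h^{1/2}\le q_i\le2h^{1/2}$, and put*

$$P\psi(y)=E\psi\Big(y+\sum_{i=1}^mq_i\sum_jw_je_{ij}\Big).$$

*If $\Omega h^{1/2}$ is below a constant depending only on the design and the error distribution, then $\|\nabla P\psi\|\le C\|\psi\|\,[(m+1)h]^{-1/2}$.*

PROOF. For $m=0$ this follows from Bernstein's inequality $\|\nabla\psi\|\le C\Omega\|\psi\|$. Let $m\ge1$ and $t=mh$. It suffices to bound the derivative along each $w_j$.

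After averaging over the other errors, this derivative is $Ef'(\sum_iq_ie_{ij})$. Here $f$ is a function on the line with $\|f\|\le\|\psi\|$, whose transform is supported in $|\theta|\le\Omega'=\Omega\max\|w_j\|$. Let $\chi$ be the characteristic function of $\sum_iq_ie_{ij}$. Let $\beta$ be a fixed smooth function equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$. Then the derivative equals $(f*K)(0)$, where

$$\hat K(\theta)=i\theta\,\chi(\theta)\,\beta(\theta/\Omega').$$

Near zero, the characteristic function of $e$ is bounded in modulus by $\exp(-\sigma^2\theta^2/4)$, and its derivative by $\sigma^2|\theta|$. Since $\Omega h^{1/2}$ is small, on $|\theta|\le3\Omega'$ we obtain

$$|\chi(\theta)|\le e^{-\sigma^2t\theta^2/16},\qquad|\chi'(\theta)|\le Ct|\theta|\,e^{-\sigma^2t\theta^2/16}.$$

Thus $\|\hat K\|_2^2\le Ct^{-3/2}$ and $\|\hat K'\|_2^2\le Ct^{-1/2}$. Carlson's inequality $\|K\|_1^2\le C\|\hat K\|_2\|\hat K'\|_2$ gives $\|K\|_1\le Ct^{-1/2}$, as required.

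THEOREM. *Let $n\to\infty$ along a subsequence for which $g_n\to g$ locally uniformly. Let $\varphi$ be Lipschitz, and suppose that $[\varphi(x^n+\tau_ny)-\varphi(x^n)]/\tau_n\to\varphi^*(y)$ locally uniformly. Then*

$$\tau_n^{-1}E\{\varphi(X_{n+N})-\varphi(X_n)\mid X_n=x^n\}\to E\varphi^*(\xi^g_S).$$

PROOF. Since $E\|Z_N\|^2\le C$, it is enough to show that $Z_N\to\xi_S^g$ in law. We first prove an averaging estimate, of a kind familiar from regularization by noise [15].

Take a Schwartz function of integral 1 whose Fourier transform is supported in the unit ball. Let the superscript $(r)$ denote convolution with its dilate at scale $r$. Then $\|g_n^{(r)}-g_n\|\le Cr$ and $\|\nabla g_n^{(r)}\|\le C$.

Put $\epsilon=c_n\tau_n^{-1/2}$, so that $h^{1/2}/\epsilon\to0$ and $\epsilon/\delta_i\to0$. Replacing $g_n$ by $g_n^{(\epsilon)}$ in $b_i$ gives a function $\tilde b_i$ with $\max_i\|\tilde b_i-b_i\|\to0$. Fix $0<r<1$ and let $F_i=\tilde b_i-\Gamma\nabla g_n^{(r)}$. By $A_3$,

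$$F_i=\sum_jw_j\langle z_j,\nabla\psi_{ij}\rangle,\qquad\psi_{ij}(y)=\int_0^1g_n^{(\epsilon)}(y+\theta\delta_iz_j)\,d\theta-g_n^{(r)}(y).$$

For large $n$ we have $\|F_i\|\le C$ and $\|\psi_{ij}\|\le Cr$, and Lemma 1 applies to these functions with $\Omega=1/\epsilon$. Here and below $C$ does not depend on $r$.

Let $P_{l,i}$ denote averaging over the error terms of steps $l,\dots,i-1$ in (3.2), and put $t=(i-l+1)h$. Apply Lemma 1 to $F_i$ and to $\psi_{ij}$. For second derivatives of $\psi_{ij}$, apply it twice, once to each half of the steps. This gives

$$\|P_{l,i}F_i\|\le C\min(1,rt^{-1/2})\le Cr^{1/2}t^{-1/4},$$

$$\|\nabla P_{l,i}F_i\|\le C\min(t^{-1/2},rt^{-1})\le Cr^{1/2}t^{-3/4}.$$

Let $\mathcal F_l$ be the past up to $Z_l$. By (3.2), for $l\le m<i$,

$$\|E\{P_{m+1,i}F_i(Z_{m+1})\mid\mathcal F_m\}-P_{m,i}F_i(Z_m)\|\le Ch\,\|\nabla P_{m+1,i}F_i\|.$$

Summing over $m$ yields $\|E\{F_i(Z_i)\mid\mathcal F_l\}\|\le Cr^{1/2}[(i-l+1)h]^{-1/4}$. Expanding the square and using $\|F_l\|\le C$, we obtain

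$$E\Big\|\sum_{i<m}h_iF_i(Z_i)\Big\|^2\le Cr^{1/2},\qquad m\le N.\tag{3.4}$$

Now interpolate $Z_i$ and the accumulated error terms linearly, placing index $i$ at time $ih$. By Donsker's theorem the second process converges to $\sigma Q^{1/2}W$. The difference of the two processes is uniformly Lipschitz, so the pair is tight.

In any subsequential limit $(Z,\sigma Q^{1/2}W)$, future increments of $W$ are independent of the past of the pair. Thus $Z$ is a nondegenerate Brownian motion plus a bounded adapted drift. By Girsanov's theorem $Z_t$ has a density for $t>0$.

For fixed $r$, the functions $\nabla g_n^{(r)}$ are uniformly bounded and converge locally uniformly to $\nabla g^{(r)}$. Hence (3.4) and Fatou's lemma give

$$E\Big\|Z_t-\sigma Q^{1/2}W_t-\int_0^t\Gamma\nabla g^{(r)}(Z_s)\,ds\Big\|^2\le Cr^{1/2}.$$

As $r\to0$, $\nabla g^{(r)}\to\nabla g$ boundedly and almost everywhere. Therefore $Z$ solves (3.3), and uniqueness in law completes the proof.

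We shall use the theorem on successive blocks. Given a large $n_0$, let $n_{m+1}=n_m+N(n_m)$. For Lipschitz $\varphi$ write

$$\varphi(X_{n_{m+1}})-\varphi(X_{n_m})=\Delta_m+\mu_m,\tag{3.5}$$

where $\Delta_m$ is the conditional expectation given the past at $n_m$. Over the $m$th block, $\sum a_n\sim S\tau_{n_m}$ and $\sum a_n^2/c_n^2\sim S\tau_{n_m}^2$. Consequently

$$|\Delta_m|\le C\tau_{n_m},\qquad\sum_mE\{\mu_m^2\mid X_{n_0}\}\le C\sum_{n\ge n_0}a_n^2/c_n^2.\tag{3.6}$$

In particular, the martingale $\sum\mu_m$ converges a.s.

**4. Convergence of isothermal schemes.** In this section $\sigma^2Q=(2/\nu)\Gamma$ for some $\nu>0$.

LEMMA 2. *Given $L$ and $\rho>0$, there is $S$ such that $Eg(\xi_S^g)-g(0)\ge2$ for every $g$ with Lipschitz constant $L$ that satisfies*

$$\max_{\|z\|\le R}g(y+z)\ge g(y)+\rho R\qquad\text{for all }y\text{ and all }R>0.\tag{4.1}$$

PROOF. Convolve $g$ with a smooth probability density of small support. This preserves $L$, and preserves (4.1) with $\rho R-1$ in place of $\rho R$. As the support shrinks, the gradients converge boundedly almost everywhere, so the expectations converge by Girsanov's formula. It therefore suffices to treat smooth $g$ with bounded derivatives, $g(0)=0$, and this weaker form of (4.1). The constants below do not depend on $g$, $R$ or $S$.

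The generator of (3.3) is

$$\mathcal Lf=\nu^{-1}e^{-\nu g}\operatorname{div}(e^{\nu g}\,\Gamma\nabla f).$$

It is essentially self-adjoint on $C_c^\infty$ in $L^2(\mu)$, where $d\mu=e^{\nu g}dy$ [16, Section 3.2]. This is the only use of the isothermal condition.

The ball of radius $R+1$ about $y$ contains a unit ball on which $g\ge g(y)+\rho R-1-L$. Hence

$$e^{\nu g(y)}\le Ce^{-\nu\rho R}\int_{\|z\|\le R+1}e^{\nu g(y+z)}\,dz.$$

Let $f\in C_c^\infty$. Multiply by $f(y)^2$, use $f(y)^2\le2f(y+z)^2+2[f(y+z)-f(y)]^2$, and integrate in $y$. Writing the difference as an integral along the segment, we get

$$\int f^2d\mu\le Ce^{-\nu\rho R}(R+1)^k\Big[\int f^2d\mu+(R+1)^2e^{\nu L(R+1)}\int\|\nabla f\|^2d\mu\Big].$$

Choose $R$ so that the factor before the bracket is at most $\frac12$. It follows that $-\int f\mathcal Lf\,d\mu\ge\lambda\int f^2d\mu$, with $\lambda>0$ independent of $g$. So the transition operator at time $S$ has norm at most $e^{-\lambda S}$ in $L^2(\mu)$. With $P_y$ denoting the law of the diffusion started at $y$, every bounded Borel set $A$ satisfies

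$$\int_{\|y\|\le1}P_y\{\xi_S\in A\}\,d\mu(y)\le Ce^{-\lambda S}\mu(A)^{1/2}.\tag{4.2}$$

Let $\xi$ start at zero and let $\|y\|\le1$. The process $\xi_t+(1-t)^+y$ starts at $y$ and agrees with $\xi$ after time 1. Its drift differs from that prescribed by (3.3) by a bounded process that vanishes after time 1. Girsanov's theorem and Schwarz's inequality give

$$P_0\{\xi_S\in A\}^2\le CP_y\{\xi_S\in A\},\qquad S\ge1.$$

Take $L_1=\|\Gamma\|L+1$ and $A=\{y:\|y\|\le L_1S,\ g(y)\le\lambda S/\nu\}$. Then $\mu(A)\le CS^ke^{\lambda S}$, and (4.2) yields

$$P_0\{\xi_S\in A\}^2\le CS^{k/2}e^{-\lambda S/2}.$$

Also $P_0\{\|\xi_S\|>L_1S\}\le C/S$. Thus $P_0\{g(\xi_S)\le\lambda S/\nu\}\to0$ as $S\to\infty$, uniformly in $g$. Since $Eg(\xi_S)^2\le CS^2$, we conclude that $Eg(\xi_S)\ge\lambda S/(2\nu)$ for all large $S$. This proves the lemma.

LEMMA 3. *Let $M$ be Lipschitz, and suppose that $|D|\ge\rho>0$ at all points within some fixed positive distance of a closed set $K$. Then there is $\kappa>0$ such that a.s., as $n\to\infty$,*

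$$M(X_m)-M(X_n)\ge\kappa(t_m-t_n)-o(1),\tag{4.3}$$

*uniformly over those $m\ge n$ for which $X_n,\dots,X_m$ all lie in $K$.*

PROOF. We begin with Ekeland's argument. Suppose $|D|\ge\rho$ on the closed ball of radius $R$ about $x$, and let $0<\rho'<\rho$. At an interior maximum of $M(y)-\rho'\|y-x\|$ on this ball, the slope of $M$ would be at most $\rho'$. So the maximum is attained on the boundary. Letting $\rho'\to\rho$, we see that the maximum of $M$ on the ball is at least $M(x)+\rho R$.

It follows that every locally uniform limit of functions $g_n$ with $x^n\in K$ satisfies (4.1). Take $S$ from Lemma 2. Then, for all large $n$ and all $x\in K$,

$$E\{M(X_{n+N})-M(X_n)\mid X_n=x\}\ge\tau_n.$$

Otherwise we could choose violating points $x^n$, extract a convergent subsequence of the $g_n$ by the Arzelà–Ascoli theorem, and contradict the theorem of Section 3.

Now sum (3.5), with $\varphi=M$, over the complete blocks between $n$ and $m$. For large $n$, each conditional mean is at least $1/(2S)$ times the increase of $t$ over its block. The martingale terms contribute $o(1)$. By (3.1), so do the at most two incomplete blocks. This gives (4.3) with $\kappa=1/(2S)$.

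THEOREM 1. *Assume $A_1$–$A_3$, and let the design be isothermal. If $M$ is Lipschitz and satisfies* (S), *then $X_n\to0$ a.s., for every $X_1$.*

PROOF. Apply Lemma 3 to $K=\{x:\|x\|\ge\epsilon\}$. Since $M\le0$ and $t_n\to\infty$, the path leaves $K$ infinitely often. Outside $K$ we have $M\ge-L\epsilon$.

By (3.1), each late stay in $K$ begins at a point where $M\ge-L\epsilon-o(1)$. By (4.3), $M$ falls by at most $o(1)$ during the stay. Hence $\liminf M(X_n)\ge-L\epsilon$ a.s. As $\epsilon$ is arbitrary, $M(X_n)\to0$, and (S) gives $X_n\to0$.

Without (S), let $\Lambda$ be the closed set of points that have no neighborhood on which $|D|$ is bounded away from zero. For locally Lipschitz $M$, these are the points where the limiting subdifferential of $-M$ contains zero [17]. They are all Clarke critical, but the converse is false.

THEOREM 2. *Assume $A_1$–$A_3$, let the design be isothermal, and let $M$ be locally Lipschitz. Then the following hold a.s. on the event that $\{X_n\}$ is bounded.*

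(i) *Some limit point of $\{X_n\}$ lies in $\Lambda$.*

(ii) *If $M(\Lambda)$ contains no interval, then $M(X_n)$ converges and every limit point of $\{X_n\}$ lies in $\Lambda$.*

PROOF. Changing $M$ outside a sufficiently large ball makes it Lipschitz without affecting paths that stay in a given ball. We may use countably many balls and compact sets. So a.s. on the event in question, (3.1) holds, and (4.3) holds for every compact $K$ disjoint from $\Lambda$. Fix such a path, lying in a closed ball $B$.

If (i) failed, the path would eventually remain in one such $K$. Then (4.3) would give $M(X_n)\to\infty$, which is impossible.

For (ii), suppose that $\liminf M(X_n)<\limsup M(X_n)$. The compact set $M(\Lambda\cap B)$ is nowhere dense, so it misses some interval $[v_1,v_2]$, $v_1<v_2$, lying strictly between these limits. The increments of $M(X_n)$ tend to zero. Thus the path has arbitrarily late stays in $\{x\in B:v_1\le M(x)\le v_2\}$ that begin near level $v_2$ and end near level $v_1$. This contradicts (4.3), so $M(X_n)$ converges.

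Finally, suppose that $x\notin\Lambda$ is a limit point. Take a closed ball $K$ of radius $2\epsilon$ about $x$, disjoint from $\Lambda$. By (i), the path infinitely often comes within $\epsilon$ of $x$ and then leaves $K$. By (3.1), each late passage of this kind increases $t_n$ by a fixed positive amount. By (4.3), it then increases $M(X_n)$ by a fixed positive amount, contrary to convergence.

**5. Examples.** Write $\mathbf 1=u_1+\dots+u_k$.

EXAMPLE I. Blum's scheme (2.1) has $z_0=0$, $w_0=-\mathbf 1$, and $z_i=w_i=u_i$ for $i\ge1$. Thus $\Gamma=I$ and $Q=I+\mathbf 1\mathbf 1'$. It is isothermal only for $k=1$.

EXAMPLE II. In (2.1), use a fresh observation at $X_n$ for each coordinate. Then $\Gamma=I$ and $Q=2I$, so Theorem 1 applies. Given $X_n$, each coordinate of the step has the same distribution as in Blum's scheme. Only the dependence between coordinates has changed.

EXAMPLE III. For any points $z_j$ that affinely span $E_k$, with centroid $\bar z$, take $w_j=z_j-\bar z$. Then $\Gamma=Q$, so Theorem 1 applies. For Blum's $k+1$ points, this scheme moves the $i$th coordinate by

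$$\frac{a_n}{c_n}\,(Y_{X_n+c_nu_i}-\bar Y_n),$$

where $\bar Y_n$ is the mean of the $k+1$ observations. No additional observation is required.

EXAMPLE IV. Let the step follow the gradient of the least squares plane through the observations. With $T=\sum(z_j-\bar z)(z_j-\bar z)'$, this means $w_j=T^{-1}(z_j-\bar z)$, so that $\Gamma=I$ and $Q=T^{-1}$. The scheme is isothermal exactly when $T$ is a multiple of $I$, that is, when the points form an orthogonal first order design in the sense of Box [18]. Central differences qualify. A set of $k+1$ points qualifies if and only if it is a regular simplex.

**6. Divergence of schemes that are not isothermal.** We construct a rising valley of $-M$ whose floor winds and whose width varies. Errors with the wrong covariance push the iterates up this valley.

THEOREM 3. *Assume $A_1$–$A_3$, and suppose that the design is not isothermal. Then there is an infinitely differentiable $M$, with bounded gradient and satisfying* (S), *such that*

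$$P\{M(X_n)\to-\infty\}\to1$$

*as $X_1$ tends to infinity along a certain ray. If the error distribution has the whole line as its support, this probability is positive for every $X_1$.*

PROOF. Make the substitution $x=\Gamma^{1/2}O\tilde x$, with $O$ orthogonal. It turns the gain into $I$ and $Q$ into $O'\Gamma^{-1/2}Q\Gamma^{-1/2}O$, and it preserves the class of functions considered. The new $Q$ is not scalar, so $O$ can be chosen to make its $(1,2)$ entry positive.

We may therefore assume that $\Gamma=I$ and $\Sigma_{12}>0$, where $\Sigma$ is the upper left $2\times2$ block of $\sigma^2Q$. On the $(s,y)$ plane put

$$\mathcal A=\Sigma_{11}\partial_s^2+2\Sigma_{12}\partial_s\partial_y+\Sigma_{22}\partial_y^2.$$

*Step 1. A periodic valley.* Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Define

$$U=s+\epsilon\chi(y)e^{-y}\cos s,\qquad V=y+\epsilon\chi(y)e^{-y}\sin s.$$

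For $|y|\le1$, $U+iV$ is an analytic function of $s+iy$, so $\langle\nabla U,\nabla V\rangle=0$ there. For small $\epsilon$ we have $|V-y|\le\frac12$ and $V_y\ge\frac12$. The *floor* $\{V=0\}$ is then a periodic graph over the $s$ axis, and $U$ serves as a coordinate on it.

On the floor, regard

$$\pi(U)=\frac{\mathcal AU}{\langle\nabla U,\Sigma\nabla U\rangle}$$

as a periodic function of $U$, and let $\bar\pi$ be its mean over a period. Direct differentiation gives, along the floor,

$$\mathcal AU=\epsilon e^{-y}[(\Sigma_{22}-\Sigma_{11})\cos s+2\Sigma_{12}\sin s],$$

$$\langle\nabla U,\Sigma\nabla U\rangle=\Sigma_{11}-2\epsilon(\Sigma_{11}\sin s+\Sigma_{12}\cos s)+O(\epsilon^2),$$

$$e^{-y}=1+\epsilon\sin s+O(\epsilon^2),\qquad dU/ds=1-\epsilon\sin s+O(\epsilon^2).$$

Multiplying and averaging over $s$, we find

$$\bar\pi=\epsilon^2\,\frac{\Sigma_{12}(\Sigma_{11}+\Sigma_{22})}{\Sigma_{11}^2}+O(\epsilon^3).\tag{6.1}$$

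Fix $\epsilon$ so small that $\bar\pi>0$. Choose $\psi$ with $\psi'>0$ and $\psi''/\psi'=\bar\pi-\pi$. Then $\psi'$ is periodic, and we normalize it to have mean 1. On the floor,

$$\mathcal A[\psi(U)]=\bar\pi\,\psi'(U)\langle\nabla U,\Sigma\nabla U\rangle>0.$$

By periodicity there are $\kappa>0$ and $0<\delta<\frac12$ such that $\mathcal A[\psi(U)]\ge2\kappa$ wherever $|V|\le\delta$.

Let $H(t)=(1+t^2)^{1/2}-1$. Choose a smooth even convex function $G$ with the following two properties.

- $G'(t)=b_0t$ for $|t|\le\delta$, where $b_0>0$ is so small that $|\mathcal A[G(V)]|\le\kappa$ wherever $|V|\le\delta$.
- $G'(t)=b$ for $t\ge\frac12$, where $b/4\ge1+\sup|\langle\nabla V,\nabla[\psi(U)]\rangle|$.

Put $\Phi=\psi(U)-G(V)$. It has bounded first and second derivatives, and it differs from $s-b|y|$ by a bounded function. Moreover,

$$-\langle\nabla[H(V)],\nabla\Phi\rangle=H'(V)\big\{G'(V)\|\nabla V\|^2-\langle\nabla V,\nabla[\psi(U)]\rangle\big\}.$$

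The last inner product vanishes where $|V|\le\frac12$. So this expression is nonnegative everywhere, and is bounded away from zero where $|V|\ge\delta$. Where $|V|\le\delta$ we have $\mathcal A\Phi\ge\kappa$. Choosing first $\eta_0>0$ and then $0<\rho\le1$ sufficiently small, we obtain

$$-\langle\nabla[\rho s+H(V)],\nabla\Phi\rangle+\eta\mathcal A\Phi\ge\tfrac12\eta_0\kappa\qquad\text{for }\eta_0\le\eta\le2\eta_0.\tag{6.2}$$

Let $K_0=1/(4\eta_0)$. For $K_0\le K\le2K_0$, consider the planar diffusion

$$d\zeta=-\nabla f_K(\zeta)\,dt+\Sigma^{1/2}dW,\qquad f_K(\zeta)=\rho\zeta_1+KH(V(\zeta/K)).$$

Its generator, applied to $K\Phi(\zeta/K)$, is the left side of (6.2) with $\eta=1/(2K)$. Put $\varphi(x)=x_1-b|x_2|$, which differs from $K\Phi(x/K)$ by a bounded function. By Itô's formula we can fix $S\ge1$ such that

$$E\varphi(\zeta_S)-\varphi(\zeta_0)\ge2\tag{6.3}$$

for all these $K$ and all starting points $\zeta_0$.

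*Step 2. The regression function.* Let

$$\beta=2S/a,\qquad\ell(t)=\frac1{1+e^{\beta t}},\qquad\theta(t)=\int_0^t\frac{dr}{\ell(r)}.$$

Define

$$-M(x)=\rho H(x_1)+J(x_1,x_2)+\sum_{i\ge3}H(x_i),\qquad J=\ell(x_1)\,H\Big(V\Big(\theta(x_1),\frac{x_2}{\ell(x_1)}\Big)\Big).$$

This function is smooth, and $M(0)=0$. With $(s,y)=(\theta,x_2/\ell)$,

$$\partial_2J=H'(V)V_y,\qquad\partial_1J=H'(V)V_s+\ell'\,[H(V)-yV_yH'(V)].$$

Here $yV_y-V$ is bounded, and $|H(V)-VH'(V)|\le|H'(V)|$. Hence $|\partial_1J|\le C|H'(V)|\le2C|\partial_2J|$. It follows that $\nabla M$ is bounded and that

$$|H'(x_1)|+|H'(V)|+\sum_{i\ge3}|H'(x_i)|\le C\|\nabla M(x)\|.$$

Suppose that either $M$ or $\nabla M$ tends to zero along a sequence of points. Then $x_1$, $V$ and $x_3,\dots,x_k$ tend to zero. Since $|V-y|\le C|s|$, so does $x_2$. Thus (S) holds.

*Step 3. A moving barrier.* Define $r_n$ by $e^{-\beta r_n}=2K_0\tau_n$, and put $d=(\log2)/(3\beta)$. Then $r_n\to\infty$. Since $na_n\ge a$, for large $n$ we have

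$$0\le r_{n+N}-r_n\le\frac{N}{\beta n}\le\frac{2S\tau_n}{\beta na_n}\le\tau_n.\tag{6.4}$$

We claim that, for all large $n$,

$$E\{\varphi(X_{n+N})-\varphi(X_n)\mid X_n=x\}\ge\tau_n\qquad\text{whenever }0\le\varphi(x)-r_n\le2d.\tag{6.5}$$

Suppose that (6.5) fails along a subsequence, at points $x=x^n$. Then $x_1\ge r_n\to\infty$ and $\ell(x_1)\le2K_0\tau_n$. We may assume that $g_n\to g$ locally uniformly and that $x_2/\tau_n\to y^*\in[-\infty,\infty]$. The variables $x_3,\dots,x_k$ enter $M$ separately. So the first two coordinates of $\xi^g$ form a diffusion by themselves, with noise covariance $\Sigma$.

Suppose first that $y^*$ is finite. Then $x_2\to0$, so eventually $x_1\le r_n+3d$. Along a further subsequence, $\ell(x_1)/\tau_n\to K\in[K_0,2K_0]$, and $\theta(x_1)$ converges to some $\theta^*$ modulo the period of $V$. Since $|\ell'/\ell|\le\beta$, we have, locally uniformly in $y_1$,

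$$\ell(x_1+\tau_ny_1)/\tau_n\to K,\qquad\theta(x_1+\tau_ny_1)-\theta(x_1)\to y_1/K.$$

Put $\zeta_0=(K\theta^*,y^*)$. In the first two variables, $-g(y)=f_K(\zeta_0+y)-f_K(\zeta_0)$ and $\varphi^*(y)=\varphi(\zeta_0+y)-\varphi(\zeta_0)$. Thus $E\varphi^*(\xi_S^g)\ge2$ by (6.3).

Suppose next that $y^*=\pm\infty$. Within distance $O(\tau_n)$ of $x$ we then have $J=(\ell^2+x_2^2)^{1/2}-\ell$ for large $n$. There $\partial_2J\to\pm1$ and $|\partial_1J|\le|\ell'|\to0$. In the first two variables, $-g(y)=\rho y_1\pm y_2$ and $\varphi^*(y)=y_1\mp by_2$. Thus $E\varphi^*(\xi_S^g)=(b-\rho)S\ge2$.

Both cases contradict the theorem of Section 3, which proves (6.5).

Now form blocks from a large $n_0$, and let $R_m=\varphi(X_{n_m})-r_{n_m}$. By (3.5), (3.6), (6.4) and (6.5),

$$R_{m+1}-R_m=\Delta_m'+\mu_m,$$

where $|\Delta_m'|\le d$ always, and $\Delta_m'\ge0$ when $0\le R_m\le2d$. By (3.6) and Doob's inequality, the partial sums of the $\mu_m$ all lie in $[-d/4,d/4]$ with conditional probability at least $1-\epsilon(n_0)$, given $X_{n_0}$. Here $\epsilon(n_0)\to0$ as $n_0\to\infty$.

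Suppose that this event occurs and that $R_0>2d$. If $R_m$ were the first negative term, let $l<m$ be the last index with $R_l>2d$. The terms between them lie in $[0,2d]$, so

$$R_m\ge R_l-d-d/2>0,$$

a contradiction. Hence $R_m\ge0$ for all $m$, and the first coordinate of $X_{n_m}$ tends to infinity. By (3.1) so does that of $X_n$, and therefore $M(X_n)\to-\infty$. We have shown that

$$P\{M(X_n)\to-\infty\}\ge[1-\epsilon(n_0)]\,P\{R_0>2d\}.$$

For fixed $n_0$, $E\|X_{n_0}-X_1\|$ is bounded uniformly in $X_1$. So the last probability tends to 1 when $X_1=tu_1$ and $t\to\infty$. As $n_0$ may be taken arbitrarily large, the first assertion follows. If the errors have full support, then so does $X_{n_0}$, because the $w_j$ span $E_k$. The last probability is then positive for every $X_1$, and the proof is complete.

Applied to Example I, Theorem 3 answers problem (A). For $k\ge2$, the bound on second derivatives in Blum's theorem cannot be replaced by a bound on first derivatives. On the very function that defeats his scheme, and with the same errors and sequences, the schemes of Examples II and III converge a.s. from every starting point.
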